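\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\indep}{\mathrel{\bot}}

\title{On the Exact Condition for Graphoidal Independence\\ in Dempster-Shafer Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which zeros of a commonality function are compatible with the graphoid axioms for Shenoy's conditional independence of belief functions. Shenoy proved the intersection axiom when there are no zeros. K{\l}opotek stated that it is enough to have no zeros on singletons, but this statement fails already for three binary variables. We give a necessary and sufficient condition for a pattern of zeros to force an instance of the axiom, and we show that it can be tested in time polynomial in the size of the list of focal sets. Sharp numerical conditions follow. If the frame $\Xi$ is spanned by $n\ge3$ variables with domain sizes $2\le d_1\le\dots\le d_n$, then positive commonality on all sets of at most $|\Xi|/(d_1d_3)$ points implies the graphoid axioms, and no smaller bound does. The conclusion survives if fewer than $d_1(d_2+d_3-2)$ points are excluded as impossible, and this number is optimal too.
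\end{abstract}

\section{Introduction}

Conditional independence lets one reason about the relevance of variables without computing with a joint distribution \cite{Dawid}. The usual rules for such reasoning are the five graphoid axioms of Pearl and Paz \cite{PearlPaz}: symmetry, decomposition, weak union, contraction and intersection. The first four hold for every probability distribution. The fifth, which makes Markov boundaries unique and allows a Markov network to be built from pairwise statements, needs an assumption on the zeros of the distribution.

The situation in Dempster-Shafer theory (DST) is similar. Shenoy \cite{Shenoy} defined conditional independence through factorization, which is also the basis of local propagation \cite{ShenoyShafer}. This notion is studied further in \cite{Studeny,BenYaghlane}; for a different one, not treated here, see \cite{Vejnarova}. Shenoy proved the first four axioms for all belief functions, and intersection for those whose commonality function $Q$ is positive everywhere. The latter class does not even contain the probability distributions. K{\l}opotek \cite{Klopotek} therefore proposed to require positivity on singletons only, and asked whether a few singletons could have zero commonality as well.

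We settle the underlying question: for which patterns of zeros of $Q$ is intersection guaranteed? The theorem of \cite{Klopotek} is false as stated, although its consequence for probability distributions is true. We replace its hypothesis by a condition that we call \emph{linkedness}, and prove the following.
\begin{itemize}
\item Linkedness implies intersection (Theorem \ref{suff}).
\item It cannot be weakened. If a belief function satisfies the premises of the axiom and is not linked, then combining it with suitable, arbitrarily weak evidence gives a counterexample with the same zeros (Theorem \ref{nec}).
\item Together with a description of the patterns on which the premises can hold, this classifies all patterns. The classification is decidable in polynomial time (Theorem \ref{main}).
\item Positivity on small sets does suffice if ``small'' is chosen correctly. We find the optimal size, and the optimal number of singletons that may have zero commonality (Theorem \ref{sharp}).
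\end{itemize}

Section 2 fixes the definitions. Section 3 reviews the connectedness condition known for probabilities. Section 4 examines K{\l}opotek's condition and gives the counterexample. Section 5 contains the results and their proofs, and Section 6 compares them with earlier ones.

\section{Basic Definitions of DST}

Let $V=\{X_1,\dots,X_n\}$ be a set of variables with finite domains. For $u\subseteq V$ let $\Xi_u$ be the product of the domains of the variables in $u$. The frame is $\Xi=\Xi_V$, and $\Xi_\emptyset$ has one point. Unions of sets of variables are written by juxtaposition. The projection of a point, a set, or a family of sets onto $u$ is marked by the superscript $\downarrow u$. The \emph{join} of $B\subseteq\Xi_u$ and $D\subseteq\Xi_v$ is
\[
B\bowtie D=\{\xi\in\Xi_{uv}:\ \xi\dn{u}\in B,\ \xi\dn{v}\in D\}.
\]
For $v\subseteq u$ this is the part of $B$ lying over $D$. We often use the fact that
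\begin{equation}\label{join}
B\dn{u\cap v}=D\dn{u\cap v}\quad\Longrightarrow\quad (B\bowtie D)\dn{u}=B,\quad (B\bowtie D)\dn{v}=D .
\end{equation}

\begin{df}[see \cite{Shafer,ShenoyShafer}]
A \emph{belief function} $Bel$ over $V$ is given by masses $m(A)\ge0$ on the non-empty sets $A\subseteq\Xi$, with sum 1. Sets of positive mass are \emph{focal}. The \emph{commonality} of a non-empty set $A$ is $Q(A)=\sum_{F\supseteq A}m(F)$. The \emph{marginal} $Bel\dn{u}$ is obtained by moving the mass of each $F$ to $F\dn{u}$. Its commonality function is denoted by $Q\dn{u}$.
\end{df}

Thus all our belief functions are proper in the terminology of \cite{Shenoy,Klopotek}. A belief function is \emph{vacuous} if the frame is its only focal set, and \emph{probabilistic} if all its focal sets are singletons.

Dempster's combination $Bel_1\oplus Bel_2$ of belief functions over $u$ and $v$ gives the mass $m_1(B)m_2(D)$ to $B\bowtie D$, discards the empty set and normalizes. Its commonality function is proportional to $Q_1(A\dn{u})Q_2(A\dn{v})$. If $v\subseteq u$, then $(Bel_1\oplus Bel_2)\dn{v}=Bel_1\dn{v}\oplus Bel_2$.

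\begin{df}
The \emph{pattern} of $Bel$ is the family $L=\{A\ne\emptyset: Q(A)>0\}$.
\end{df}

The pattern consists of the non-empty subsets of focal sets. So its maximal members are focal, and $Bel\dn{u}$ has the pattern $L\dn{u}$. Every non-empty family of non-empty sets that is closed under taking non-empty subsets is a pattern.

\begin{df}[see \cite{Shenoy}]\label{ci}
For disjoint $u,v,w\subseteq V$ we write $u\indep v\mid w$ if there are non-negative set functions $f,g$ such that
\[
Q\dn{uvw}(A)=f(A\dn{uw})\,g(A\dn{vw})\qquad\text{for all non-empty }A\subseteq\Xi_{uvw}.
\]
\end{df}

For every belief function this relation satisfies symmetry, decomposition, weak union and contraction \cite[Theorems 3.1--3.4]{Shenoy}. The \emph{intersection axiom} for disjoint sets $p,q,r,s$ says that the premises
\begin{equation}\label{prem}
q\indep s\mid pr\qquad\text{and}\qquad r\indep s\mid pq
\end{equation}
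imply the conclusion
\begin{equation}\label{concl}
qr\indep s\mid p .
\end{equation}
It is trivial if $q$, $r$ or $s$ is empty. We call $Bel$ \emph{graphoidal} if it satisfies the axiom for all $p,q,r,s$. By \cite[Theorem 3.5]{Shenoy} this is so whenever $m(\Xi)>0$, that is, whenever $Q$ has no zeros.

\section{Wilson's Connectedness Condition}

Call two points of $\Xi_{pqr}$ \emph{neighbours} if they agree on $pq$ or on $pr$. This makes every set $E\subseteq\Xi_{pqr}$ a graph, and we may speak of its \emph{components}. We say that $E$ is \emph{$p$-connected} if any two of its points that agree on $p$ lie in the same component.

Wilson \cite[Proposition 1]{Wilson} showed that a probability distribution satisfies intersection if the support of its marginal on $pqr$ is $p$-connected. He credits Studen\'y with a similar result. The same graph underlies the common information of G\'acs and K\"orner \cite{GacsKorner}. Fink \cite{Fink} described all discrete distributions satisfying the premises, and Peters \cite{Peters} gave a necessary and sufficient support condition for continuous densities. Boege \cite{Boege} surveys this line of work.

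We take from these papers the idea of carrying a conditional distribution along a path. Their results do not answer our question, since they concern values at single points, whereas Definition \ref{ci} involves all subsets of the frame. There are two further difficulties in DST. One cannot build counterexamples by changing $Q$ freely, because the masses must stay non-negative. And a short list of focal sets can have exponentially many subsets.

\section{K{\l}opotek's Notion of Diversity}

K{\l}opotek \cite{Klopotek} calls $Bel$ \emph{diverse} if $Q(\{\xi\})>0$ for all $\xi\in\Xi$. An \emph{anticonditional} of $Bel$ given $u$ is any solution $Bel'$ of $Bel=Bel\dn{u}\oplus Bel'$ with non-negative commonalities. For $V=uvw$, the sets $u,v$ are \emph{intrinsically independent} given $w$ if $Bel$ is diverse and some anticonditional of $Bel\dn{vw}$ given $w$ is also an anticonditional of $Bel$ given $uw$. This implies $u\indep v\mid w$. Theorem 4 of \cite{Klopotek} asserts that intrinsic independence satisfies intersection for proper belief functions.

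Consider, however, binary variables $X,Y,Z$ and the following masses.
\begin{center}
\begin{tabular}{l|c}
focal set & $m$\\ \hline
$\{000,\,111\}$ & $1/4$\\
$\{001,\,110\}$ & $1/4$\\
$\{010,\,101\}$ & $1/4$\\
$\{011,\,100\}$ & $1/4$
\end{tabular}
\end{center}
Every singleton has commonality $1/4$, so $Bel$ is diverse. Each marginal on two variables has the focal sets $\{00,11\}$ and $\{01,10\}$, with masses $1/2$. Hence
\[
Bel=Bel\dn{XY}\oplus Bel\dn{YZ}=Bel\dn{XY}\oplus Bel\dn{XZ}.
\]
The marginals on one variable are vacuous. So each factor is its own anticonditional given either of its variables, and is also a conditional in the sense of Cano et al.\ \cite{Cano}. Thus $X\indep Z\mid Y$ and $Y\indep Z\mid X$ hold, both in Shenoy's sense and intrinsically. But the sets $\{000,111\}$ and $\{000,001,111\}$ have the same projection on $XY$ and the same projection on $Z$, while their commonalities are $1/4$ and $0$. Therefore $XY\indep Z$ fails.

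The proof in \cite{Klopotek} compares conditional commonalities along paths of sets with equal projections, and infers the existence of the paths from diversity. That inference is the faulty step, as diversity supplies paths only between singletons. The use of paths of sets is sound, and we adopt it below.

\section{Main Result}

Fix disjoint sets $p,q,r,s\subseteq V$ with $q,r,s$ non-empty, and put $U=pqrs$. We do not assume $U=V$. The letter $t$ always denotes one of the two sets $pq$ and $pr$. The premises (\ref{prem}) then say that, for both values of $t$,
\begin{equation}\label{fac}
Q\dn{U}(A)=f_t(A\dn{pqr})\,g_t(A\dn{ts})\qquad(\emptyset\ne A\subseteq\Xi_U).
\end{equation}
For a pattern $L$ and a set $T\in L\dn{p}$ put
\begin{align*}
K&=L\dn{pqr}, & K_T&=\{B\in K: B\dn{p}=T\},\\
M&=L\dn{ps}, & M_T&=\{D\in M: D\dn{p}=T\}.
\end{align*}
If (\ref{fac}) holds, then $f_t$ is positive on $K$ and $g_t$ is positive on $L\dn{ts}$.

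\begin{df}
Two sets $B,B'\in K$ are \emph{adjacent} if $B\dn{t}={B'}\dn{t}$ for some $t$. We write $B\sim B'$ if they are joined by a \emph{chain} of successively adjacent members of $K$. Each $K_T$ is a union of classes of $\sim$, and is called \emph{connected} if it is one class. The pattern $L$ is \emph{linked} if, for every $T\in L\dn{p}$, either $K_T$ is connected or $M_T$ has only one member.
\end{df}

In the example of Section 4 we have $p=\emptyset$, and $K$ has two classes. One consists of the four singletons, the other of $\{00,11\}$ and $\{01,10\}$. As $M$ has three members, the pattern is not linked.

Call a set \emph{thin} if no two of its points agree on $p$. Each member of $K_T$ contains a thin member of $K_T$, and likewise for $M_T$. We first show that a factorization spreads from a thin set to its whole class.

\begin{theorem}\label{transport}
Let $Bel$ satisfy (\ref{prem}), and let $B_0\in K_T$ be thin. For $D\subseteq\Xi_{ps}$ with $D\dn{p}=T$ put $h(D)=Q\dn{U}(B_0\bowtie D)$. Then for every $B\sim B_0$ there is a number $f(B)>0$ such that
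\begin{equation}\label{local}
Q\dn{U}(A)=f(B)\,h(A\dn{ps})\qquad\text{for all }A\subseteq\Xi_U\text{ with }A\dn{pqr}=B .
\end{equation}
\end{theorem}

\begin{proof}
If $A\dn{pqr}=B_0$, then $A=B_0\bowtie A\dn{ps}$ because $B_0$ is thin. So we may take $f(B_0)=1$.

Suppose that (\ref{local}) holds for $B$, and let $B'\in K$ satisfy ${B'}\dn{t}=B\dn{t}$. Given $A'$ with ${A'}\dn{pqr}=B'$, put $A=B\bowtie {A'}\dn{ts}$. By (\ref{join}), $A\dn{pqr}=B$ and $A\dn{ts}={A'}\dn{ts}$. In particular $A\dn{ps}={A'}\dn{ps}$. Now (\ref{fac}) gives
\[
Q\dn{U}(A')=\frac{f_t(B')}{f_t(B)}\,Q\dn{U}(A)=\frac{f_t(B')f(B)}{f_t(B)}\,h({A'}\dn{ps}).
\]
So (\ref{local}) holds for $B'$, and the claim follows by induction along a chain.
\end{proof}

\begin{theorem}\label{suff}
If the pattern of $Bel$ is linked, then (\ref{prem}) implies (\ref{concl}).
\end{theorem}

\begin{proof}
We need $f,h$ with $Q\dn{U}(A)=f(A\dn{pqr})h(A\dn{ps})$. Both arguments determine $T=A\dn{p}$, so we may define $f$ and $h$ separately for each $T\in L\dn{p}$.

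If $K_T$ is connected, use Theorem \ref{transport} with any thin $B_0\in K_T$. Otherwise $M_T=\{D\}$, and $D$ is thin. Let $A\dn{pqr}=B\in K_T$. If $A\dn{ps}=D$, then $A=B\bowtie D$. If not, then $A\dn{ps}\notin M$ and $Q\dn{U}(A)=0$. So we put $f(B)=Q\dn{U}(B\bowtie D)$ and $h(D)=1$.

Set all remaining values of $f$ and $h$ to zero. The equation then also holds when $A\dn{pqr}\notin K$, since both sides vanish.
\end{proof}

For the converse we must change $Q$ on one class without creating negative masses. We do so inside a second belief function, which is then combined with the given one.

\begin{theorem}\label{nec}
Let $Bel$ satisfy (\ref{prem}), and suppose that its pattern $L$ is not linked. For every $\delta\in(0,1)$ there is a belief function $Bel_*$ over $U$ with $m_*(\Xi_U)>1-\delta$ such that $Bel\oplus Bel_*$ has the pattern $L$, satisfies (\ref{prem}) and violates (\ref{concl}).
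\end{theorem}

\begin{proof}
If $Bel$ violates (\ref{concl}), take $Bel_*$ vacuous. So assume (\ref{concl}). Choose $T$, a class $\mathcal B\subsetneq K_T$, sets $B_1\in\mathcal B$ and $B_2\in K_T\setminus\mathcal B$, and distinct $D_1,D_2\in M_T$. Let $\ell=|\Xi_{pqr}|+|\Xi_{ps}|$, and take $\theta\in(0,1)$ with $\theta^\ell>1-\delta$. For all $B\subseteq\Xi_{pqr}$ and $D\subseteq\Xi_{ps}$, including the empty sets, put
\[
\psi(B,D)=\theta^{|B|+|D|}\bigl(1+\varepsilon\,[B\in\mathcal B]\,[D=D_1]\bigr),
\]
where a bracket is 1 if the statement in it is true and 0 otherwise. M\"obius inversion gives a unique $\mu$ with
\[
\psi(B,D)=\sum_{B'\supseteq B,\ D'\supseteq D}\mu(B',D').
\]
For $\varepsilon=0$ we have $\mu(B,D)=\theta^{|B|+|D|}(1-\theta)^{\ell-|B|-|D|}>0$. Fix $\varepsilon>0$ so small that $\mu$ is still positive. The sum of its values is $\psi(\emptyset,\emptyset)=1$.

Define $Bel_*$ by moving the mass $\mu(B,D)$ to $B\bowtie D$, discarding the empty set, and multiplying by a normalizing constant $\lambda\ge1$. A set $A$ lies in $B\bowtie D$ exactly when $A\dn{pqr}\subseteq B$ and $A\dn{ps}\subseteq D$. Hence
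\[
Q_*(A)=\lambda\,\psi(A\dn{pqr},A\dn{ps})>0,\qquad m_*(\Xi_U)=Q_*(\Xi_U)\ge\theta^\ell .
\]
So $Bel\oplus Bel_*$ has the pattern $L$, and its marginal commonality on $U$ is proportional to $Q\dn{U}Q_*$.

As $\mathcal B$ is a class, a member $B$ of $K$ belongs to it if and only if $B\dn{t}\in\mathcal B\dn{t}$. Therefore, wherever $Q\dn{U}(A)>0$,
\[
Q_*(A)=\lambda\theta^{|A\dn{pqr}|}\cdot\theta^{|A\dn{ps}|}\bigl(1+\varepsilon\,[A\dn{t}\in\mathcal B\dn{t}]\,[A\dn{ps}=D_1]\bigr).
\]
This is a function of $A\dn{pqr}$ times a function of $A\dn{ts}$. So $Q\dn{U}Q_*$ has the form (\ref{fac}) for both $t$.

Finally let $A_{ij}=B_i\bowtie D_j$. By (\ref{join}), its projections are $B_i$ and $D_j$. The two factors that witness (\ref{concl}) for $Bel$ are positive on $K$ and on $M$, respectively. Hence
\[
Q\dn{U}(A_{11})\,Q\dn{U}(A_{22})=Q\dn{U}(A_{12})\,Q\dn{U}(A_{21})>0 .
\]
For $Q\dn{U}Q_*$ the corresponding two products have the ratio $1+\varepsilon$. So $Bel\oplus Bel_*$ violates (\ref{concl}).
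\end{proof}

A pattern that is not linked can still force intersection, namely by making the premises impossible. We now determine when this happens. For $G\subseteq\Xi_U$ and $\omega\in\Xi_{pqr}$ write $G[\omega]=\{z\in\Xi_s:(\omega,z)\in G\}$.

\begin{df}
Points $\omega,\omega'\in\Xi_{pqr}$, not necessarily distinct, are \emph{fused} if $\{\omega,\omega'\}$ belongs to $K$ and is joined by a chain to a singleton. A set $G\subseteq\Xi_U$ is \emph{regular} if $G[\omega]=G[\omega']$ for all fused $\omega,\omega'\in G\dn{pqr}$. The pattern $L$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] for both $t$, every $A\subseteq\Xi_U$ with $A\dn{pqr}\in K$ and $A\dn{ts}\in L\dn{ts}$ belongs to $L\dn{U}$;
\item[(A2)] $F\dn{U}$ is regular for every maximal member $F$ of $L$.
\end{itemize}
\end{df}

\begin{theorem}\label{adm}
Some belief function with the pattern $L$ satisfies (\ref{prem}) if and only if $L$ is admissible.
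\end{theorem}

\begin{proof}
Assume (\ref{fac}). Then (A1) follows from the positivity of $f_t$ on $K$ and of $g_t$ on $L\dn{ts}$. Let $F$ be maximal in $L$, so that $G=F\dn{U}$ is focal for $Bel\dn{U}$. Suppose that $\omega,\omega'\in G\dn{pqr}$ are fused and $z\in G[\omega]\setminus G[\omega']$. Choose $z'\in G[\omega']$ and put
\[
A=\{(\omega,z),(\omega',z')\},\qquad A'=A\cup\{(\omega',z)\}.
\]
Fused points agree on $p$. So $A$ and $A'$ have equal projections on $ps$, as well as on $pqr$. Theorem \ref{transport} gives $Q\dn{U}(A)=Q\dn{U}(A')$. This is impossible, because $A\subseteq A'$ and the focal set $G$ contains $A$ but not $A'$. Thus (A2) holds.

Conversely, let $L$ be admissible. Let $\Sigma$ be the family of regular members of $L\dn{U}$, and let $\Sigma_B=\{G\in\Sigma:G\dn{pqr}=B\}$. If $H\in\Sigma$ and $\emptyset\ne B\subseteq H\dn{pqr}$, then $H\bowtie B\in\Sigma_B$. For $G\in\Sigma_B$ define
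\[
\mu(G)=\sum_{H\in\Sigma:\ H\bowtie B=G}(-1)^{|H\dn{pqr}|-|B|}\,\varepsilon^{|H\dn{pqr}|}.
\]
The term $H=G$ is $\varepsilon^{|B|}$, and all others have higher degree. Fix $\varepsilon>0$ so small that $\mu$ is positive on $\Sigma$. Divide each $\mu(G)$ equally among the members of $L$ that project onto $G$, and normalize. We obtain a belief function whose focal sets lie in $L$. By (A2) they include all maximal members of $L$, so its pattern is $L$.

Up to the normalizing constant, $Q\dn{U}(A)$ equals
\[
\sum_{G\in\Sigma,\ G\supseteq A}\mu(G)
=\sum_{H\in\Sigma,\ H\supseteq A}\varepsilon^{|H\dn{pqr}|}
\sum_{A\dn{pqr}\subseteq B\subseteq H\dn{pqr}}(-1)^{|H\dn{pqr}|-|B|}
=\varepsilon^{|A\dn{pqr}|}\,\nu(A),
\]
where $\nu(A)$ counts the sets $H\in\Sigma$ with $H\supseteq A$ and $H\dn{pqr}=A\dn{pqr}$. It remains to show that, among sets $A$ with $A\dn{pqr}\in K$, the number $\nu(A)$ depends only on $A\dn{ts}$. Then (\ref{fac}) holds with $f_t(B)=\varepsilon^{|B|}[B\in K]$.

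Let $B=A\dn{pqr}\in K$. Two points of $B$ that agree on $t$ are fused. Hence every $H\in\Sigma_B$ equals $B\bowtie H\dn{ts}$, and $\nu(A)$ is the number of members of $\Sigma_B\dn{ts}$ that contain $A\dn{ts}$. So it suffices to show that $\Sigma_B\dn{ts}$ depends only on $B\dn{t}$.

Let $B'\in K$ with ${B'}\dn{t}=B\dn{t}$, let $H\in\Sigma_B$, and put $H'=B'\bowtie H\dn{ts}$. By (\ref{join}), $H'$ has the projections $B'$ and $H\dn{ts}$. By (A1), $H'\in L\dn{U}$. Let $\omega_1',\omega_2'\in B'$ be fused, and choose $\omega_i\in B$ agreeing with $\omega_i'$ on $t$. The set $\{\omega_1,\omega_2\}$ is adjacent to $\{\omega_1',\omega_2'\}$, so $\omega_1,\omega_2$ are fused too. Therefore
\[
H'[\omega_1']=H[\omega_1]=H[\omega_2]=H'[\omega_2'],
\]
and $H'\in\Sigma_{B'}$. This gives $\Sigma_B\dn{ts}\subseteq\Sigma_{B'}\dn{ts}$, and equality follows by symmetry.
\end{proof}

The definition of linkedness refers to exponentially many graphs $K_T$, each possibly of exponential size. Nevertheless it can be tested efficiently.

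\begin{theorem}\label{alg}
Let $L$ consist of the non-empty subsets of $F_1,\dots,F_N\subseteq\Xi$, each $F_i$ being given as a list of points. Whether $L$ is admissible, and whether it is linked, can be decided in time polynomial in the length of the input.
\end{theorem}

\begin{proof}
\emph{Admissibility.} Condition (A1) says that each join $F_i\dn{pqr}\bowtie F_j\dn{ts}$ lies in some $F_l\dn{U}$, and this is checked directly. For (A2) we need the fused pairs. If $B$ and $B'$ are adjacent, then every non-empty subset of $B$ is adjacent to a subset of $B'$ of no greater size. So a chain from a pair to a singleton can be replaced by one whose members have at most two points. The fused pairs are thus found by a search in a graph of polynomial size.

\emph{Reduction to $N^2$ sets $T$.} Suppose that the condition for linkedness fails at $T_0$. Then there are $A,A'\in L$, both with projection $T_0$, such that
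\begin{equation}\label{pair}
A\dn{pqr}\not\sim {A'}\dn{pqr}\qquad\text{and}\qquad A\dn{ps}\ne {A'}\dn{ps}.
\end{equation}
Indeed, take two sets with the first property. If they have the same projection on $ps$, take a third set over $T_0$ with a different one. It satisfies (\ref{pair}) with one of the first two.

Let $A\subseteq F_i$, $A'\subseteq F_j$ and $T=F_i\dn{p}\cap F_j\dn{p}$. Add to $A$ the points of $F_i$ over $T\setminus T_0$, and to $A'$ those of $F_j$. The map $B\mapsto B\bowtie T_0$ takes chains in $K_T$ to chains in $K_{T_0}$, so the enlarged sets still satisfy (\ref{pair}). Thus the condition fails at $T$, and it is enough to test the non-empty sets $F_i\dn{p}\cap F_j\dn{p}$.

Fix such a $T$, and from now on use only the indices $i$ with $T\subseteq F_i\dn{p}$. The family $M_T$ has one member exactly when the union of the sets $F_i\dn{ps}\bowtie T$ has $|T|$ points. Put $E_i=F_i\dn{pqr}\bowtie T$. Then $K_T$ consists of the subsets of the $E_i$ that project onto $T$, and we must decide whether it is connected.

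\emph{Merging.} We maintain a partition $\pi_i$ of each $E_i$, initially into singletons. Two blocks \emph{$t$-touch} if their projections on $t$ intersect. Write $i\to_t j$ if every block of $\pi_i$ $t$-touches some block of $\pi_j$; we allow $i=j$. Apply the following rule as long as possible:
\begin{quote}
if $i\to_t j$, and distinct blocks $b,b'\in\pi_i$ $t$-touch the same block $c\in\pi_j$, then merge $b$ and $b'$.
\end{quote}
There are fewer than $\sum_i|E_i|$ steps, each taking polynomial time. The points of a block always agree on $p$, so each $\pi_i$ has at least $|T|$ blocks. We claim that at all times
\begin{equation}\label{inv}
\text{if non-empty }B,B'\subseteq E_i\text{ meet the same blocks of }\pi_i,\text{ then }B\sim B'.
\end{equation}
This is trivial at the start. Consider one application of the rule, and let $\pi_i,\pi_j$ denote the partitions before it. For each $a\in\pi_i$ choose points $\alpha_a\in a$ and $\beta_a\in E_j$ that agree on $t$, with $\beta_b,\beta_{b'}\in c$. For a non-empty $B\subseteq E_i$, (\ref{inv}) and adjacency give
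\[
B\sim\{\alpha_a: a\cap B\ne\emptyset\}\sim\{\beta_a:a\cap B\ne\emptyset\}=:\beta(B).
\]
If $B$ and $B'$ meet the same blocks after the merger, then $\beta(B)$ and $\beta(B')$ meet the same blocks of $\pi_j$. Hence $B\sim\beta(B)\sim\beta(B')\sim B'$, which proves (\ref{inv}).

\emph{The test.} When the rule no longer applies, let $\Gamma$ be the directed graph of all arrows $i\to_t j$. We claim that $K_T$ is connected if and only if every $\pi_i$ has $|T|$ blocks and $\Gamma$ is strongly connected.

Suppose that these two conditions hold. Each $B\in K_T$ contained in $E_i$ meets all blocks of $\pi_i$, so $B\sim E_i$ by (\ref{inv}). An arrow $i\to_t j$ provides adjacent members $\{\alpha_a:a\in\pi_i\}\subseteq E_i$ and $\{\beta_a:a\in\pi_i\}\subseteq E_j$ of $K_T$, so $E_i\sim E_j$. Hence $K_T$ is connected.

Conversely, let $K_T$ be connected, and let $\kappa$ be the largest number of blocks in any partition. Suppose that $\pi_j$ has $\kappa$ blocks and $j\to_t l$. Since the rule does not apply, the blocks of $\pi_j$ $t$-touch pairwise disjoint non-empty families of blocks of $\pi_l$. So $\pi_l$ also has $\kappa$ blocks, and $t$-touching is a bijection from $\pi_j$ to $\pi_l$.

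Choose $i$ such that $\pi_i$ has $\kappa$ blocks. Let $\mathcal R$ consist of the sets $B$ for which there is a $j$, reachable from $i$ in $\Gamma$, such that $B\subseteq E_j$ and $B$ meets all $\kappa$ blocks of $\pi_j$. Take such $B$ and $j$, and any $B'\subseteq E_l$ with ${B'}\dn{t}=B\dn{t}$. Each block of $\pi_j$ contains a point of $B$, and this point agrees on $t$ with a point of $B'$. Hence $j\to_t l$, and by the bijection $B'$ meets all blocks of $\pi_l$. So $\mathcal R$ is closed under adjacency. It contains $E_i$, and therefore $\mathcal R=K_T$.

Taking $B=B'=E_l$ in the last argument shows that every $l$ is reachable from $i$. As $K_T$ contains a thin set, $\kappa\le|T|$. So all partitions have $|T|$ blocks, any $i$ could have been chosen, and $\Gamma$ is strongly connected.
\end{proof}

We can now state the full answer.

\begin{theorem}\label{main}
Let $L$ be a pattern over $V$. The following are equivalent.
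\begin{itemize}
\item[(i)] Every belief function with the pattern $L$ satisfies the intersection axiom for $p,q,r,s$.
\item[(ii)] With respect to $p,q,r,s$, the pattern $L$ is linked or is not admissible.
\end{itemize}
Condition (ii) is decidable in polynomial time from the focal sets of any belief function with the pattern $L$. All belief functions with the pattern $L$ are graphoidal if and only if (ii) holds for all disjoint $p,q,r,s$ with $q,r,s$ non-empty.
\end{theorem}

\begin{proof}
If $L$ is linked, (i) is Theorem \ref{suff}. If $L$ is not admissible, the premises never hold, by Theorem \ref{adm}. If $L$ is admissible and not linked, Theorem \ref{adm} gives a belief function satisfying the premises, and Theorem \ref{nec} turns it into a counterexample with the same pattern. The remaining claims follow from Theorem \ref{alg} and from the validity of the other four axioms.
\end{proof}

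It remains to derive conditions as simple as those of Shenoy and K{\l}opotek.

\begin{df}
The \emph{core} of $Bel$ is $C=\{\xi:Q(\{\xi\})>0\}$. We call $Bel$ \emph{$k$-rich} if $Q(A)>0$ for every non-empty $A\subseteq C$ with $|A|\le k$.
\end{df}

Every belief function is 1-rich. Diversity means $C=\Xi$. Shenoy's condition means that $C=\Xi$ and $Bel$ is $|\Xi|$-rich.

\begin{theorem}\label{rich}
Let $Bel$ be $k$-rich. Suppose that $C\dn{pqr}$ is $p$-connected, and that $F\dn{pqr}$ has at most $k$ components for every focal set $F$. Then every $K_T$ is connected, and so (\ref{prem}) implies (\ref{concl}).
\end{theorem}

\begin{proof}
Fix a thin $B_0\in K_T$. Let $B\in K_T$, with $B\subseteq F\dn{pqr}$ for a focal set $F$. Write $B$ as a list of points. Replacing one entry of a list by a neighbour leaves the projection of the set of entries on some $t$ unchanged. So a sequence of such replacements gives a chain, provided all the sets belong to $K$.

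First move the entries within $F\dn{pqr}$ until all entries in the same component coincide. Delete repetitions, which leaves at most $k$ entries. Then move each entry within $C\dn{pqr}$ to the point of $B_0$ that agrees with it on $p$. The sets in the second stage belong to $K$, as each is the projection of a set of at most $k$ points of $C$. Thus $B\sim B_0$.
\end{proof}

\begin{theorem}\label{sharp}
Let $n\ge3$, and let the variables have the domain sizes $2\le d_1\le d_2\le\dots\le d_n$. Put
\[
k^*=\frac{|\Xi|}{d_1d_3},\qquad z^*=d_1(d_2+d_3-2).
\]
\begin{itemize}
\item[(a)] If $Q$ vanishes on fewer than $z^*$ singletons and $Bel$ is $k^*$-rich, then $Bel$ is graphoidal. The same holds with the size of the largest focal set in place of $k^*$.
\item[(b)] Some diverse, $(k^*-1)$-rich belief function is not graphoidal.
\item[(c)] Some belief function that is $k$-rich for all $k$, and whose commonality vanishes on exactly $z^*$ singletons, is not graphoidal.
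\end{itemize}
\end{theorem}

\begin{proof}
(a) Take any $p,q,r,s$ as above. The numbers $|\Xi_q|,|\Xi_r|,|\Xi_s|$, in increasing order, are at least $d_1,d_2,d_3$. For $a,b,c\ge2$, the expressions $a\max(b,c)$ and $a(b+c-2)$ are non-decreasing in each argument. Among the permutations of three given numbers, both are smallest when $a$ is the least. Hence
\[
|\Xi_s|\max(|\Xi_q|,|\Xi_r|)\ge d_1d_3,\qquad |\Xi_s|\,(|\Xi_q|+|\Xi_r|-2)\ge z^*.
\]
Distinct components of a subset of $\Xi_{pqr}$ have disjoint projections on $pq$ and on $pr$. So $F\dn{pqr}$ has at most $|\Xi_p|\min(|\Xi_q|,|\Xi_r|)\le k^*$ components, and also at most $|F|$.

Suppose that $(w,x,y)$ and $(w,x',y')$ lie in different components of $C\dn{pqr}$. Then $x\ne x'$ and $y\neq y'$. For each $y''\in\Xi_r$, one of $(w,x,y'')$ and $(w,x',y'')$ is missing from $C\dn{pqr}$. For each $x''\in\Xi_q\setminus\{x,x'\}$, one of $(w,x'',y)$ and $(w,x'',y')$ is missing. These are $|\Xi_q|+|\Xi_r|-2$ distinct points, and over each lie at least $|\Xi_s|$ points of $\Xi\setminus C$. This contradicts $|\Xi\setminus C|<z^*$. So $C\dn{pqr}$ is $p$-connected and Theorem \ref{rich} applies.

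For (b) and (c), let $s=\{X_1\}$, $q=\{X_2\}$, $r=\{X_3\}$, and let $p$ consist of the other variables. Suppose that $K$ is a pattern over $pqr$ in which some $K_T$ is not connected. Take a belief function with this pattern and replace each focal set $B$ by $B\times\Xi_s$. The new commonality depends only on $A\dn{pqr}$, so (\ref{prem}) holds. The new pattern $L=\{A:A\dn{pqr}\in K\}$ is not linked, since $|\Xi_s|\ge2$. By Theorem \ref{nec}, some belief function with the pattern $L$ is not graphoidal. It remains to choose $K$.

(b) Take a surjection $\rho:\Xi_r\to\Xi_q$ and put $E=\{(w,\rho(y),y):w\in\Xi_p,\ y\in\Xi_r\}$. Let $K$ consist of the non-empty sets that lie in $E$ or have fewer than $k^*=|\Xi_{pq}|$ points. Then $L$ contains all non-empty sets with fewer than $k^*$ points, and $k^*\ge2$. Consider
\[
\mathcal B=\{B\subseteq E: B\dn{pq}=\Xi_{pq}\}.
\]
Let $B\in\mathcal B$ and $B'\in K$ with ${B'}\dn{t}=B\dn{t}$. For either $t$ we have $|B\dn{t}|\ge k^*$, so $B'\subseteq E$. If $t=pq$, then $B'\in\mathcal B$. If $t=pr$, then $B'=B$. Thus $\mathcal B$ is closed under adjacency. It contains $E$ and no thin set, so $K_T$ is not connected for $T=\Xi_p$.

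(c) Fix a point $(w_0,x_0,y_0)$. Remove from $\Xi_{pqr}$ its $d_2+d_3-2$ neighbours other than itself, and let $K$ consist of all non-empty subsets of the rest. Then $L$ consists of all non-empty subsets of a set that misses exactly $z^*$ points of $\Xi$. The set $\{(w_0,x_0,y_0)\}$ is adjacent only to itself, and it is not the only member of $K_{\{w_0\}}$.
\end{proof}

\section{Discussion}

Theorem \ref{rich} contains both the earlier conditions. Shenoy's theorem for belief functions is the case $C=\Xi$, $k=|\Xi|$. Wilson's theorem for probabilities is the case $k=1$ with singleton focal sets. In particular, K{\l}opotek's conclusion that diverse probabilistic belief functions are graphoidal is correct. The theorem also covers the cases in between, such as belief functions whose maximal focal sets are all the $k$-element sets. It covers as well those whose core is focal and has a $p$-connected projection, for example consonant belief functions with such a core.

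Linkedness is much weaker than these conditions. Suppose that $K$ contains the single set $\Xi_{pq}\times\{y_0\}$. Then every $B\in K_T$ satisfies
\[
B\sim B\dn{pq}\times\{y_0\}\sim T\times\{x_0\}\times\{y_0\}
\]
for any fixed $x_0$. So one suitable focal set guarantees the instance $p,q,r,s$ of intersection, whatever the others are.

Two questions were raised in \cite[Section 6]{Klopotek}. The first is whether one, two or more singletons may have zero commonality. Without a condition on larger sets, intersection can fail even when there are none. With the condition of Theorem \ref{sharp}, exactly $z^*-1$ can be tolerated in the worst case. For $n$ binary variables, any three points may be impossible, and positivity is needed on the sets of at most $2^{n-2}$ of the remaining points.

The second question is what can be concluded from marginals on few variables. For positivity of marginals the answer is as follows. If all marginals on $n-1$ variables have positive commonalities, then $K$ always contains all non-empty subsets of $\Xi_{pqr}$, so $Bel$ is graphoidal. Marginals on $n-2$ variables do not suffice. Take binary variables, the single focal set $\{x_2+\dots+x_n\text{ even}\}$, and $p,q,r,s$ as in the proof of Theorem \ref{sharp}(b). The premises hold, and all marginals on $n-2$ variables are vacuous. No two distinct members of $K$ are adjacent, so the pattern is not linked. Theorem \ref{nec} gives a counterexample whose marginals on $n-2$ variables all have positive commonalities.

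The results have two limits. They concern zeros, and a particular belief function with an unlinked pattern may satisfy (\ref{prem}) and (\ref{concl}) because of its numerical values. Theorem \ref{nec} shows that arbitrarily weak evidence can then destroy the conclusion while keeping the premises. Also, the running time in Theorem \ref{main} is polynomial for one instance $p,q,r,s$, and the number of instances grows exponentially with $n$. We have not determined the complexity of testing all instances together.

\section{Conclusions}

\begin{enumerate}
\item Positive commonality on singletons does not imply intersection, for Shenoy's independence or for intrinsic independence.
\item A pattern of zeros forces an instance of intersection exactly when it is linked or not admissible. This characterizes the patterns that force all graphoid axioms.
\item For each instance the criterion is decidable in polynomial time from the focal sets.
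\item A belief function that satisfies the premises and is not linked is arbitrarily close to a counterexample with the same zeros.
\item A belief function is graphoidal if its core misses fewer than $d_1(d_2+d_3-2)$ points and all subsets of the core with at most $|\Xi|/(d_1d_3)$ points have positive commonality. Neither number can be improved on any frame of three or more non-constant variables.
\end{enumerate}

\end{document}
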